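\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\lea}{<^+}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PA}{\mathrm{PA}}

\title{Deciding Kolmogorov Complexity without Soundness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epstein showed that a sound theory proving the prefix complexities of $2^n$ strings has at least $n-O(\log n)$ bits of information with the halting sequence. We ask how much of this remains for theories that are merely consistent. For every optimal machine, some consistent finite extension of Peano Arithmetic decides the exact complexities of $2^n$ strings and has at most $\log n+O(\log\log n)$ bits of such information. For a specially built optimal machine and infinitely many $n$, this is tight up to $O(\log\log n)$. We show that neither restriction on the lower bound can be removed. The upper bound also applies to choosing and consistently deciding $2^n$ terms of any infinite computable sequence of sentences.
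\end{abstract}

\section{Introduction}

G\"odel proved his first incompleteness theorem under a soundness assumption, and Rosser showed that consistency is enough. Chaitin's theorem also needs only consistency: a consistent computably enumerable (c.e.) extension of Peano Arithmetic, $\PA$, proves no lower bound beyond some constant on the complexity $\K(x)$ of a given string. Epstein \cite{Eps20} studied theories that prove finitely many exact values of $\K$. He measured them by their information with the halting sequence $\ch$, namely $\I(X;\ch)=\K(X)-\K(X|\ch)$.

\medskip
\noindent\textbf{Theorem (Epstein).} \textit{If $X$ consists of $2^n$ distinct pairs $(x,\K(x))$, then $\I(X;\ch)\geq n-O(\log n)$.}
\medskip

He deduced from Levin's independence postulate that a sound theory proving very many such values cannot be found in the physical world. Soundness enters because a consistent theory may understate the complexity of a string, although it never overstates it.

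Does this theorem have a Rosser form? One might expect so. Levin \cite{Lev13} showed that any completion of a universal partial predicate on the $2^n$ inputs of length $n$ has about $n$ bits of information with $\ch$ or more, and his result requires only consistency. We show that the answer is no. Without soundness, $n$ drops to $\log n$ in the worst case.

Fix a sound c.e.\ extension $T$ of $\PA$ and an optimal prefix-free machine $U$. A \emph{table} is a finite set of pairs $(x,c)$ with distinct strings $x$. It is \emph{consistent} if adding the axioms $\K_U(x)=c$ leaves $T$ consistent. Put
$$\J_U(n)=\min\{\I(X;\ch): X\textrm{ is a consistent table with at least }2^n\textrm{ entries}\}.$$
An \emph{order} is a computable, nondecreasing, unbounded function from $\N$ to $\N$. Theorems \ref{thr:upper}, \ref{thr:lower} and \ref{thr:infinite} give the following.

\medskip
\noindent\textbf{Theorem.} {\itshape
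\begin{enumerate}
\item For every optimal $U$, $\J_U(n)\leq\log n+O(\log\log n)$. For each order $h$, moreover, $\J_U(n)\leq h(n)$ for infinitely many $n$.
\item For some optimal $U$, $\J_U(n)\geq\log n-O(\log\log n)$ for infinitely many $n$.
\item For another optimal $U$, a randomized algorithm consistently decides infinitely many values of $\K_U$ with probability as close to $1$ as desired. For this $U$ and each order $h$, $\J_U(n)\leq h(n)$ for all large $n$.
\end{enumerate}}

By parts 1 and 3, the lower bound in part 2 can hold neither for all $n$ nor for all machines. The theories in part 1 are unsound for large $n$, as Epstein's theorem demands. They concern extremely long strings, and we make no claim about running time.

The method is not confined to $\K$. Given a consistent c.e.\ theory and an infinite computable sequence of sentences, a randomized algorithm can choose $N$ terms and decide them consistently with probability $\Omega(1/\log N)$. For a suitable sequence and infinitely many $N$, this is optimal up to a factor $O((\log\log N)^2)$. See Corollary \ref{cor:sentences}.

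The closest earlier upper bound we know is Levin's \cite{Lev13}. He generates the first $N$ bits of a member of any nonempty $\Pi^0_1$ class with probability $\Omega(1/(N\log^2N))$ by guessing the logarithm of the number of surviving candidates. We apply his guess to an exponentially smaller family of candidates, obtained from a hypergraph theorem of Erd\H{o}s \cite{Erd64}. Letting the algorithm choose the positions gives a finite version of Flood's Ramsey-type K\"onig's lemma \cite{Flo12}. Bienvenu, Patey and Shafer \cite{BPS17} built an instance of that problem whose infinite solutions are computed with probability zero. Our lower bound gives an instance with a nearly optimal rate. Like theirs, and like those for the deep classes of Bienvenu and Porter \cite{BP16}, it repeatedly refutes candidates that have gathered enough probability.

Random axioms asserting incompressibility were studied in \cite{BRSTV14}. That paper also recalls the fixed-point argument by which any given string can consistently be assumed to have a short program. This argument supplies upper bounds on complexity, but not exact values. Downey, Liu, Ng and Turetsky \cite{DLNT22} studied oracles that list infinitely many true shortest programs. The device of compressing only a light class of a partition, which we use in Lemma \ref{lmm:machine}, also appears in their work.

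\section{Conventions}

Strings are identified with natural numbers, $\|x\|$ is the length of $x$, and logarithms are binary. We write $\lea$ for inequality up to an additive constant. Let $V(0^e1p)=V_e(p)$, where $(V_e)$ is the usual enumeration of prefix-free machines, and let $\K=\K_V$. For each partial computable $f$ there is a $c$ such that $\PA$ proves that $f(x)=y$ implies $\K(y)\leq\K(x)+c$. Let $\K_s(x)$ be the least length, at most $s$, of a program on which $V$ prints $x$ within $s$ steps, or $\infty$ if there is none. A prefix-free machine $U$ is \emph{optimal} if $\K_U\lea\K$. The information $\I(X;\ch)$ is always measured with $V$, where $\K(X|\ch)$ is complexity with oracle $\ch$. For the coding theorem and the Kraft--Chaitin theorem, see \cite{DH10}.

Throughout, $T$ is a sound c.e.\ extension of $\PA$. We regard tables as finite partial functions. The inconsistent tables form a c.e.\ set, and a table whose entries are all true is consistent. Randomized algorithms use fair coins and need not halt. Constants may depend on $T$, $U$ and the algorithm under discussion.

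\begin{lmm}[Erd\H{o}s \cite{Erd64}]\label{lmm:box}
For all $N\geq2$ and $m\geq1$ there is a number $E\geq Nm$ with the following property. If a family contains at least half of the $N$-element subsets of an $E$-element set $A$, then there are disjoint $A_1,\dots,A_N\subseteq A$ of size $m$ such that the family contains every set $\{x_1,\dots,x_N\}$ with $x_i\in A_i$.
\end{lmm}

Let $E(N,m)$ be the least such number. It is computable by exhaustive search.

\begin{lmm}[Conservation; see {\cite[Lemma 2]{Eps20}}]\label{lmm:cons}
If $f$ is partial computable and defined at $x$, then $\I(f(x);\ch)\lea\I(x;\ch)+\K(f)$.
\end{lmm}

In particular, the theory obtained by adding a table $X$ to $T$ has an index whose information with $\ch$ is $\lea\I(X;\ch)$.

\section{Results}

We start with a standard way to turn a probability into a bound on information.

\begin{lmm}\label{lmm:prob}
If a fixed randomized algorithm, on input $t$, outputs a member of a set $\mathcal D$ with probability at least $p>0$, then some $X\in\mathcal D$ has $\I(X;\ch)\lea\log(1/p)+\K(t)$.
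\end{lmm}
\begin{proof}
Let $\nu(X)$ be the probability of output $X$. By the coding theorem, $\K(X)\lea-\log\nu(X)+\K(t)$. Since $\sum_X2^{-\K(X|\ch)}\leq1\leq\sum_{X\in\mathcal D}\nu(X)/p$, some $X\in\mathcal D$ with $\nu(X)>0$ has $2^{-\K(X|\ch)}\leq\nu(X)/p$. This $X$ is as required.
\end{proof}

The upper bound comes from a dichotomy. Choose $N$ strings at random and declare that they all have complexity $b$. If this is usually consistent, we are done. Otherwise Lemma \ref{lmm:box} yields $N$ large sets, one of which contains no string of complexity $b$. Inside these sets we try $b+1$. The process must stop after a bounded number of values.

\begin{lmm}\label{lmm:tree}
For every optimal $U$ there are a number $r\geq2$ and a randomized algorithm with the following property. For each input of positive integers $n_0,\dots,n_{r-1}$ there is a $d<r$ such that the algorithm outputs a consistent table with $2^{n_d}$ entries with probability at least
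$$\frac{1}{4r\,(1+n_0+\dots+n_{d-1})}.$$
\end{lmm}
\begin{proof}
We first build a tree of finite sets for arbitrary $r$, and fix $r$ afterwards. Let
$$z=1^{n_0}0\,1^{n_1}0\cdots1^{n_{r-1}}00,\qquad k=2\|z\|+r.$$
The string $z$ is self-delimiting and determines $r$ and the input. Put $m_r=2^{k+1}$ and $m_d=E(2^{n_d},m_{d+1})$ for $d<r$. A node of depth $d$ will be a set of $m_d$ strings. The root consists of the first $m_0$ strings that begin with $z$.

Given a node $A$ of depth $d<r$, enumerate the $2^{n_d}$-element sets $Y\subseteq A$ for which the table $Y\times\{k+d+1\}$ is inconsistent. If at least half of all $2^{n_d}$-element subsets appear, call $A$ \emph{refuted}. At that moment apply Lemma \ref{lmm:box} to the sets found, and let the first suitable collection of $2^{n_d}$ disjoint sets of size $m_{d+1}$ be the children of $A$. Nodes of depth $r$ are \emph{leaves}. Leaves are disjoint, and each has an address $\sigma$ of exactly $n_0+\dots+n_{r-1}\leq\|z\|$ bits.

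The tree is enumerable uniformly in $z$. Hence one prefix-free machine maps $z\sigma$ to the least element of the leaf with address $\sigma$. Also, one partial computable function maps an element $x$ of a leaf to the next element $x'$ of that leaf: it reads $z$ from $x$ and waits for the leaf to appear. So there is a constant $c$, depending only on $T$ and $U$, such that in every leaf $A$,
$$\K_U(\min A)\leq2\|z\|+c\qquad\textrm{and}\qquad\K_U(x')\leq\K_U(x)+c.$$
Now fix $r=\max\{c,2\}$. The least element of a leaf has complexity at most $k$. Some element has greater complexity, because fewer than $2^{k+1}$ programs have length at most $k$. The first such element shows that
\begin{equation}\label{eq:window}
\textrm{every leaf contains a string $x$ with }k<\K_U(x)\leq k+r.
\end{equation}

A refuted node of depth $d$ has a child containing no string of complexity $k+d+1$. Otherwise we could take such a string from every child and obtain a true table that is inconsistent. If all nodes of depth less than $r$ were refuted, following these children from the root would lead to a leaf violating \eqref{eq:window}.

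Let $d<r$ be the least depth at which some node is never refuted, and put $\ell=n_0+\dots+n_{d-1}$. All $2^\ell$ nodes of depth $d$ eventually appear. Suppose $u$ of them are never refuted, and let $i=\lceil\log u\rceil\in\{0,\dots,\ell\}$.

The algorithm guesses $d$ and then $i$ uniformly from their ranges. It waits until all nodes of depth $d$ have appeared and at most $2^i$ of them remain unrefuted. It picks one of the remaining nodes uniformly, picks a $2^{n_d}$-element subset $Y$ of it uniformly, and outputs $Y\times\{k+d+1\}$. The guesses are right with probability $1/(r(\ell+1))$. Given this, the chosen node is never refuted with probability at least $u/2^i\geq1/2$. Given that too, the output is consistent with probability at least $1/2$.
\end{proof}

\begin{thr}\label{thr:upper}
Let $T$ be a sound c.e.\ extension of $\PA$ and let $U$ be optimal.
\begin{enumerate}
\item[(a)] Some randomized algorithm, given $n\geq1$, outputs a consistent table with $2^n$ entries with probability $\Omega(1/n)$.
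\item[(b)] $\J_U(n)\leq\log n+O(\log\log n)$.
\item[(c)] For every order $h$, $\J_U(n)\leq h(n)$ for infinitely many $n$.
\end{enumerate}
\end{thr}
\begin{proof}
For (a), take $n_0=\dots=n_{r-1}=n$ in Lemma \ref{lmm:tree}. The probability is at least $1/(4r^2n)$.

For (b), run this algorithm on $n'=2^{\lceil\log n\rceil}$, which has $\K(n')=O(\log\log n)$, and apply Lemma \ref{lmm:prob}.

For (c), given $t\geq1$, define $n_0,\dots,n_{r-1}$ in turn by letting $n_d$ be the least number such that $n_d\geq t$ and $h(n_d)\geq t+n_0+\dots+n_{d-1}$. These numbers are computable from $t$. By Lemmas \ref{lmm:tree} and \ref{lmm:prob}, for some $d$ and $\ell=n_0+\dots+n_{d-1}$,
$$\J_U(n_d)\leq\log(1+\ell)+\K(t)+O(1).$$
For large $t$ the right side is at most $\ell+t\leq h(n_d)$. Since $n_d\geq t$, this gives infinitely many $n$.
\end{proof}

We turn to the lower bound. We will enumerate constraints on the parities of the values in a table, and then build a machine that provably obeys them. Each constraint says roughly that on one of many disjoint sets the parities follow a prescribed pattern. A new random constraint excludes the tables that are spread over the old sets. Discarding most of the old sets deals with tables that are concentrated in a few of them.

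Define powers of two by
$$R_0=64,\qquad D_j=R_j^{9R_j},\qquad N_j=D_j^2,\qquad R_{j+1}=N_j.$$
Then $\sum_{i\leq j}R_i\leq2R_j$, $\sum_{i\geq j}R_i^{-1}\leq2R_j^{-1}$ and $\sum_{i\geq j}R_i^{-2}\leq2R_j^{-2}$.

A \emph{layer} with \emph{owner} $j$ and domain $[0,s)$ consists of maps $\pi:[0,s)\to\{1,\dots,D_j\}$ and $g:[0,s)\to\{0,1\}$, together with a nonempty set of \emph{live labels} in $\{1,\dots,D_j\}$. The \emph{part} with label $a$ is $\pi^{-1}(a)$. A \emph{system} is a finite list of layers, and a \emph{selection} picks one live label from each layer. A selection determines a partial function $\rho$, its \emph{pattern}. If $x$ lies in a selected part, then $\rho(x)$ is the value $g(x)$ in the earliest layer whose selected part contains $x$. Otherwise $\rho(x)$ is undefined.

A partial integer-valued function \emph{fits} the selection if it agrees with $\rho$ modulo $2$ wherever both are defined. A table is \emph{alive} if it fits some selection, and \emph{dead} otherwise. Removing live labels only removes selections, and appending a layer only extends patterns. So a dead table stays dead under both operations. A \emph{$j$-move at stage $s$} does two things.
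\begin{enumerate}
\item In each layer with owner $i\geq j$, it keeps exactly a fraction $R_i^{-4}$ of the live labels.
\item It appends a layer with owner $j$, domain $[0,s)$, and all $D_j$ labels live.
\end{enumerate}

The construction starts with the empty system, in which every table is alive. At stage $s$, give each table $X$ weight $2^{-\K_s(X)}$. Let $\A_{j,s}$ be the finite set of alive tables of positive weight that have at least $N_j$ entries and domain inside $[0,s)$. Look for the least $j\leq s$ that has not been \emph{retired} and for which $\A_{j,s}$ has weight greater than $2/R_j$. If there is one, make the first $j$-move that kills at least half of this weight, and permanently retire all $i$ with $j<i\leq s$.

If $j$ has not been retired, then all moves by smaller indices took place before stage $j$. Indices $i\geq j$ cannot move before stage $j$. Therefore:
\begin{equation}\label{eq:order}
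\parbox{0.85\textwidth}{While $j$ is not retired, the layers with owners below $j$ have domains inside $[0,j)$ and precede all other layers.}
\end{equation}

\begin{lmm}\label{lmm:move}
The required move always exists. For each $i$ there are fewer than $R_i$ $i$-moves, and a layer with owner $i$ always has at least $R_i^3$ live labels.
\end{lmm}
\begin{proof}
We use induction on stages. Each $i$-move kills tables whose values $2^{-\K(X)}$ sum to more than $1/R_i$. No table is killed twice, so there are fewer than $R_i$ such moves. A layer with owner $i$ is thinned only by $j$-moves with $j\leq i$. Counting the move about to be made, this happens at most $2R_i$ times. Its number of live labels therefore remains a power of $R_i$ and is at least $R_i^{9R_i-8R_i}\geq R_i^3$.

Suppose a $j$-move is required at stage $s$, and write $R,D,N$ for $R_j,D_j,N_j$. Choose the move at random: the retained sets of labels and all values of the new $\pi$ and $g$ are uniform and independent. By averaging, it suffices to show that each $X\in\A_{j,s}$ is killed with probability at least $1/2$.

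Fix a set $Y$ of exactly $N$ strings in the domain of $X$. In an old layer with owner $i\geq j$, call a label \emph{heavy} if its part contains at least $N/R_i^2$ elements of $Y$. The layer has at most $R_i^2$ heavy labels. So the probability that any heavy label remains live is at most
$$\sum_{i\geq j}R_i\cdot R_i^2\cdot R_i^{-4}\leq 2/R\leq1/4.$$
Fix an outcome of the thinning in which none does. For $i>j$ we have $N/R_i^2\leq1$, so the live parts of layers with owner $i$ miss $Y$.

There are at most $D^R$ ways to select live labels in the old layers with owner $j$. For each of them, let $Z$ be what is left of $Y$ after removing these selected parts and $[0,j)$. Then
$$|Z|\geq N-j-R\cdot N/R^2\geq N/2.$$
By \eqref{eq:order} and the previous paragraph, no selected part of an old layer meets $Z$, however the other labels are selected. For a label $a$ of the new layer, the probability that no $x\in Z$ has both $\pi(x)=a$ and $g(x)\not\equiv X(x)\pmod2$ is at most
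$$\left(1-\frac1{2D}\right)^{N/2}\leq2^{-D/4}.$$
The probability that this happens for some pair $(Z,a)$ is at most $D^{R+1}2^{-D/4}\leq1/4$. If it happens for no pair, then $X$ fits no selection.
\end{proof}

Let $\A_j$ be the set of tables with at least $N_j$ entries that are never killed.

\begin{lmm}\label{lmm:weight}
For infinitely many $j$, $\sum_{X\in\A_j}2^{-\K(X)}\leq2/R_j$.
\end{lmm}
\begin{proof}
Given $i$, take a stage after the last move by any index $\leq i$. Let $j$ be the least index above $i$ that is not retired at that stage. No index below $j$ moves again, so $j$ is never retired. If the sum for $j$ exceeded $2/R_j$, then so would the weight of $\A_{j,s}$ for all large $s$. Then $j$ would move infinitely often, contrary to Lemma \ref{lmm:move}.
\end{proof}

A machine can change the parity of a complexity by issuing a program that is one bit shorter. This doubles the weight of the string. It is affordable because every layer has a light live part.

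\begin{lmm}\label{lmm:machine}
There is an optimal machine $U$ such that, for every table $X$ that is ever killed, $\PA$ proves that $\K_U(x)\not\equiv X(x)\pmod2$ for some $x$ in the domain of $X$.
\end{lmm}
\begin{proof}
Alongside the construction we maintain a selection and a function $\kappa$ on strings that fits it. The \emph{mass} of a set of strings is the sum of $2^{-\kappa(x)}$ over the set, and $W$ is the mass of all strings. Initially $\kappa(x)=2\|x\|+4$, so $W=1/8$. At stage $s$ we take two steps.
\begin{enumerate}
\item[(i)] If a $j$-move was made, keep the selected labels in the layers with owners below $j$. In every other layer, including the new one, select a live label whose part has least mass. Subtract $1$ from $\kappa(x)$ wherever its parity disagrees with the new pattern.
\item[(ii)] For each $x<s$, subtract $2$ from $\kappa(x)$ as long as $\kappa(x)>\K_s(x)+4$.
\end{enumerate}
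After these steps $\kappa$ fits the current selection.

Consider step (i). By \eqref{eq:order}, the pattern is unchanged on the selected parts of the layers with owners below $j$. So $\kappa$ changes only on the selected parts of the other layers. By Lemma \ref{lmm:move}, these have total mass at most
$$W\sum_{i\geq j}R_i\cdot R_i^{-3}\leq2W/R_j^2.$$
Thus step (i) multiplies $W$ by at most $1+2/R_j^2$. The product of these factors over all moves is at most $\exp(\sum_j2/R_j)<2$.

Just after a subtraction in step (ii) we have $2^{-\kappa(x)}\leq2^{-\K(x)-3}$. Since $2^{-\kappa(x)}$ never decreases, all such subtractions together add at most $2^{-\K(x)-3}$ to the mass of $x$, and at most $1/8$ to $W$. Hence $W\leq2(1/8+1/8)=1/2$ at all times. In particular, $\kappa$ stays positive.

For every value $v$ that $\kappa(x)$ ever takes, request a program of length $v$ for $x$. The requests have total weight at most $2\sup W\leq1$. The Kraft--Chaitin theorem gives a prefix-free machine $U$ for which $\K_U(x)$ is the final value of $\kappa(x)$. By step (ii), $\K_U\leq\K+4$, so $U$ is optimal.

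Lemma \ref{lmm:move}, the estimates above and the Kraft--Chaitin construction use only finite counting and induction on stages, so they can be carried out in $\PA$. Write $\kappa_t$ for $\kappa$ after stage $t$. Then $\PA$ proves that, for all $t\geq s$, $\kappa_t$ fits a selection of the system at stage $t$, and hence one of the system at stage $s$. It also proves that for each $s$ there is a $t\geq s$ with $\K_U=\kappa_t$ on $[0,s)$. Patterns at stage $s$ have domains inside $[0,s)$, so $\PA$ proves that $\K_U$ fits a selection of the system at every stage. If $X$ is dead at stage $s$, then $\PA$ verifies by a finite computation that $X$ fits no selection of that system. The claim follows.
\end{proof}

\begin{thr}\label{thr:lower}
There are an optimal machine $U$ and infinitely many $n$ for which the following hold, with $T=\PA$ and hence with every $T$.
\begin{enumerate}
\item[(a)] $\J_U(n)\geq\log n-O(\log\log n)$. The same bound holds for $\I(e;\ch)$ whenever $e$ is an index of a consistent c.e.\ extension of $\PA$ that proves exact values of $\K_U$ for $2^n$ strings.
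\item[(b)] Each randomized algorithm, given $n$, outputs a consistent table with at least $2^n$ entries with probability $O((\log n)^2/n)$.
\end{enumerate}
\end{thr}
\begin{proof}
Take $U$ from Lemma \ref{lmm:machine}. For $j$ as in Lemma \ref{lmm:weight}, let $n=\log N_j=18R_j\log R_j$. Then $R_j\geq n/(18\log n)$ and $(j+1)^2\leq\log n$. Every consistent table with at least $2^n$ entries belongs to $\A_j$.

The oracle $\ch$ computes $\K$ and decides $\A_j$ uniformly in $j$. By Lemma \ref{lmm:weight}, the numbers $(R_j/2)2^{-\K(X)}$ for $X\in\A_j$ sum to at most $1$. The coding theorem relative to $\ch$ gives $\K(X|\ch)\lea\K(X)-\log R_j+\K(j)$ for these $X$. Therefore
$$\I(X;\ch)\geq\log R_j-\K(j)-O(1)\geq\log n-O(\log\log n).$$
From $e$ and $j$ one computes a member of $\A_j$ by searching through proofs. Lemma \ref{lmm:cons} now gives the rest of (a).

For (b), let $\nu_j$ be the output distribution on input $\log N_j$. By the coding theorem, $\nu_j(X)=O((j+1)^22^{-\K(X)})$. Hence $\nu_j(\A_j)=O((j+1)^2/R_j)=O((\log n)^2/n)$.
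\end{proof}

By (b), for this machine an algorithm consistently decides infinitely many values with probability zero. Rounding the complexities gives the opposite behavior.

\begin{thr}\label{thr:infinite}
There is an optimal machine $U$ with the following property. For every $T$ and every rational $\varepsilon>0$, some randomized algorithm enumerates axioms $\K_U(x)=c$ for infinitely many strings $x$, and with probability at least $1-\varepsilon$ they are jointly consistent with $T$. For this $U$ and every order $h$, $\J_U(n)\leq h(n)$ for all large $n$.
\end{thr}
\begin{proof}
Let $z$ be a self-delimiting code for a number $r\geq1$ and an index of a c.e.\ theory $S\supseteq\PA$. Put $k=r(\|z\|+1)$. Call a string $x$ that begins with $z$ \emph{bad} if $S$ refutes $k<\K(x)\leq k+r$. Enumerate the bad strings without repetition as $x_1,x_2,\dots$. The maps $z\mapsto x_1$ and $x_i\mapsto x_{i+1}$ are computed by machines that do not depend on $z$. So there is a $c\geq1$, independent of $r$ and $S$, such that $\PA$ proves
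$$\K(x_1)\leq\|z\|+c\qquad\textrm{and}\qquad\K(x_{i+1})\leq\K(x_i)+c$$
whenever these strings exist. Fix $r=c$. Then $S$ proves $\K(x_i)\leq k$ for each $i$ in turn. It also proves that fewer than $2^{k+1}$ strings have complexity at most $k$. So if $S$ is consistent, there are fewer than $2^{k+1}$ bad strings.

Obtain $U$ by padding each program of $V$ with fewer than $r$ zeros, so that its length becomes a multiple of $r$. This machine is optimal. For $k$ divisible by $r$, $\PA$ proves that $\K_U(x)=k+r$ is equivalent to $k<\K(x)\leq k+r$.

At step $t\geq1$, the algorithm lets $S$ be $T$ together with the axioms listed so far, and computes $z$ and $k$. It takes $m$ greater than the lengths of all earlier strings and large enough that $2^{k+1-m}\leq\varepsilon2^{-t}$. It appends $m$ random bits to $z$ to form $x$, and lists $\K_U(x)=k+r$. The probability that consistency is first lost at step $t$ is at most $\varepsilon2^{-t}$. Summing over $t$ proves the first assertion.

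Given $n$, let $n'>n$ be the least number with $h(n')>h(n)$. Take $\varepsilon=1/2$ and stop the algorithm after $2^{n'}$ steps. Since $n'$ is computable from $h(n)$, Lemma \ref{lmm:prob} gives $\J_U(n)\lea\K(h(n))$. This implies the second assertion.
\end{proof}

Finally, let $S$ be a consistent c.e.\ theory and let $(\varphi_x)_{x\in\N}$ be a computable sequence of sentences. A \emph{decision} is a table with values in $\{0,1\}$. It is consistent if $S$ stays consistent after adding $\varphi_x$ for each entry $(x,1)$ and $\neg\varphi_x$ for each entry $(x,0)$.

\begin{cor}\label{cor:sentences}
For every such $S$ and $(\varphi_x)$, Theorem \ref{thr:upper} holds with consistent decisions in place of consistent tables. For $S=\PA$ and a suitable sequence, there are infinitely many $n$ such that every consistent decision $X$ with at least $2^n$ entries has $\I(X;\ch)\geq\log n-O(\log\log n)$, and each randomized algorithm, given $n$, finds one with probability $O((\log n)^2/n)$.
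\end{cor}
\begin{proof}
Repeat the proof of Lemma \ref{lmm:tree} with $r=2$, testing the decisions $Y\times\{d\}$ at depth $d\in\{0,1\}$. Replace $\K_U(x)$ by the truth value of $\varphi_x$ in a fixed completion of $S$. In place of \eqref{eq:window}, use the fact that every element of a leaf has value $0$ or $1$. The rest of that proof, and the proof of Theorem \ref{thr:upper}, are unchanged.

For the lower bound, let $\varphi_x$ say that $\K_U(x)$ is odd, where $U$ is the machine of Lemma \ref{lmm:machine}. Every consistent decision with at least $N_j$ entries then lies in $\A_j$, and the estimates in the proof of Theorem \ref{thr:lower} apply to all of $\A_j$.
\end{proof}

\end{document}
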